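# Perfect Coordination in the Multi-Choice Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-choice minority game played by $N$ Potts perceptrons is examined without any symmetry assumption on the weights. For $K\ge3$, the best configuration known so far leaves the minority group short of $N/K$ by order $\sqrt N$. It is proved that this loss can be removed entirely. For every $K$ there are fixed weights for which the minority has its maximal size $\lfloor N/K\rfloor$ with probability tending to one, and a memory of about $\log N$ steps is necessary and sufficient. A sharp change occurs between three and four choices. For $K\le3$ the probability of failure can be made arbitrarily small at fixed $N$. For $K\ge4$ a macroscopic imbalance has probability at least $e^{-CN}$, whatever the weights and the memory.

## I. Introduction

The minority game [1] asks how well agents who share only public information can spread themselves over a set of resources. Ein-Dor, Metzler, Kanter and Kinzel [2] introduced a version with $K$ resources in which every agent is a Potts perceptron. They optimized the global profit over configurations in which all pairs of players have the same overlap, and arrived at a regular simplex of weight vectors (see also [3]). The minority group then falls short of $N/K$ by order $\sqrt N$, as it does for random players. The mean square deficit improves only by a factor $\Gamma_K$, which is about $2.75$ for $K=2$ and tends to $1$ for large $K$.

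Cooperation within sub-groups was set aside in [2]. Here we ask what it can achieve: can a population of Potts perceptrons divide itself *exactly* evenly?

In related games such a division is known. For $K=2$, opposite weight vectors give opposite decisions, and an even division with a single input unit was noted in [4]. The strategies of Chow and Chau [5] contain an additive bias in a finite field, so that $K$ players who differ only in their bias never meet. Binary players who remember their own moves and see the attendance can also reach perfect coordination [6].

None of these devices is available to Potts perceptrons with $K\ge3$. Their decisions commute with every relabeling of the states, so a player cannot be assigned a fixed state, or the state following that of a partner. A player can only rank the states by an additive score and take the first. Requiring each state to be ranked first equally often is reminiscent of min-wise independent permutations [7], but here the ranked objects are the parts of a partition and the rankings must be additive.

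Section II defines the model and lists the results. Section III shows that, for $K\ge3$, an even division is impossible when the fields are treated as Gaussian. Section IV solves the cases $K=2,3$. In Section V weights giving an even division are constructed for general $K$, and in Section VI it is shown that rare failures are unavoidable for $K\ge4$. Section VII contains a summary and open questions.

## II. The model

Write $[K]=\{1,\dots,K\}$. As in the calculations of [2], all players receive the same input $x$, drawn uniformly from $[K]^M$. A player with weights $\mathbf w\in\mathbb R^M$ computes the fields

$$h_k(\mathbf w,x)=\sum_{j:\,x_j=k}w_j,\qquad k\in[K],\tag{1}$$

and chooses the state with the largest field. Ties are broken uniformly at random, independently for different players.

Let $N_k$ be the number of players in state $k$, and let $N_{\min}=\min_kN_k$. The global profit increases with $N_{\min}$, which is at most $\lfloor N/K\rfloor$. The fluctuations are measured by

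$$\langle\epsilon^2\rangle=\frac1{NK}\sum_k\big\langle (N_k-N/K)^2\big\rangle .$$

We call the split *even* if every $N_k$ equals $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$. Let $n_k$ be the number of sites with $x_j=k$, and put $\theta_k=n_k/M$. The unit vectors of $\mathbb R^M$ are denoted by $\mathbf b_j$ and those of $\mathbb R^K$ by $e_k$.

The results are as follows. The main ones are (c) and (d).

**(a)** If the fields are replaced by their Gaussian limit, then $\langle\epsilon^2\rangle\ge (K-2)/(2K^2)$ for every matrix of overlaps.

**(b)** For $K=2,3$ and all $N,M$, there are weights for which the split is even on every non-constant input.

**(c)** Let $K\ge4$ and $0<\gamma<1/2$. There are constants $c,M_0$, depending only on $K$ and $\gamma$, with the following property. For all $M\ge M_0$ and $N\ge M^c$ there are $N$ weight vectors, none of which ever meets a tie, such that the split is even on every input with

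$$|n_k-M/K|\le M^{1-\gamma}\quad\text{for all }k.\tag{2}$$

**(d)** Let $K\ge4$ and $\delta=1/(2K^4)$. There is a constant $C=C(K)$ such that, for all $N$, all $M$ and all weights,

$$\Pr\big[N_{\min}\le(1/K-\delta)N\big]\ge e^{-CN}.\tag{3}$$

**(e)** Let $p_K(N)$ be the infimum of $\Pr[N_{\min}<\lfloor N/K\rfloor]$ over all $M$ and all weights. Then $p_2(N)=p_3(N)=0$. For $K\ge4$ there is $\alpha=\alpha(K)>0$ such that, for all large $N$,

$$e^{-CN}\le p_K(N)\le e^{-N^\alpha}.$$

Result (e) follows from (b)–(d). Indeed, by Hoeffding's inequality Eq. (2) fails with probability at most

$$2K\exp(-2M^{1-2\gamma}),\tag{4}$$

and one may take $M=\lfloor N^{1/c}\rfloor$.

One may also take $M=\lceil(\ln N)^{1+\eta}\rceil$ for any $\eta>0$. For small enough $\gamma$ the bound (4) then decays faster than every power of $N$, so that

$$\langle N_{\min}\rangle=\lfloor N/K\rfloor-o(1),\qquad \langle\epsilon^2\rangle=O(1/N).\tag{5}$$

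The gain over random players is thus at least of order $N$, instead of the constant $\Gamma_K$. Appending zero weights extends Eq. (5) to every longer memory, including the regime $M>N$ of [2].

## III. The Gaussian case

As a reference, let $h_{ik}=\mathbf w_i\cdot\mathbf g_k$, where the $\mathbf w_i$ are unit vectors and the $\mathbf g_k$ are independent standard Gaussian vectors. This is the rounding scheme of Frieze and Jerrum [8], and we use their power series.

Two players with overlap $R$ agree with probability $1/K+f(R)$. Expanding the decision in Hermite polynomials gives $f(R)=\sum_{d\ge1}a_dR^d$ with $a_d\ge0$. Clearly $f(1)=1-1/K$ and $f(-1)=-1/K$.

Entrywise powers of the overlap matrix are positive semidefinite, so $\sum_{i,i'}R_{ii'}^d\ge0$ for all $d$. For even $d$ this sum is at least $N$. Hence

$$NK\langle\epsilon^2\rangle=\sum_{i,i'}f(R_{ii'})\ge N\,\frac{f(1)+f(-1)}2=N\,\frac{K-2}{2K},$$

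which is (a). For $K\ge3$, any configuration satisfying Eq. (5) must therefore exploit the discrete nature of the input.

## IV. The case of two or three choices

For $K=2$ the vectors $\mathbf b_1$ and $-\mathbf b_1$ always choose different states. For $K=3$ consider the team

$$(1,0,\dots,0),\qquad(-1,2^{-2},\dots,2^{-M}),\qquad(-2^{-1},-2^{-2},\dots,-2^{-M}).$$

Read a non-constant input from left to right, and note that $2^{-j}$ exceeds the sum of all later powers. The first player chooses the first state to appear. The second player gives that state a negative field and chooses the second state to appear. The third player chooses the remaining state, whether it appears or not. Assigning these vectors cyclically to the $N$ players proves (b).

The constant inputs show that some memory is needed whenever $K\ge3$. On the input $x\equiv3$, states 1 and 2 are tied for every player. Given $n'=N_1+N_2$, the number $N_1$ is therefore binomial with parameters $n'$ and $1/2$. Moreover,

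$$N-KN_{\min}\ge\max\{|N_1-N_2|,\;N-Kn'/2\}.$$

Using the first term when $n'>N/K$ and the second otherwise, we find that $N/K-\langle N_{\min}\rangle$ is at least a constant times $K^{-M}\sqrt N$. A bounded deficit requires $M\ge\frac12\log_KN-O(1)$, so the memory used in Eq. (5) is nearly the smallest possible.

## V. The weights which lead to an even split

In this section $K\ge4$ and $\gamma$ are fixed and $M$ is large. Constants depend only on $K$ and $\gamma$. Inputs satisfying Eq. (2) are called *typical*. We write $\phi_{\mathbf w}(x)=e_k$ when $\mathbf w$ chooses $k$. A map $\mathbb R^K\to\mathbb R^K$ is *equivariant* if it commutes with permutations of the coordinates.

Two kinds of teams are used. The first can make arbitrary small corrections to the occupancies, but has a large bias of its own. The second cancels this bias so accurately that the first can correct what remains.

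### A. An adjustable team

Suppose that all states occur in $x$. Let $1=\tau_1<\dots<\tau_K$ be the sites at which a new state appears, and put $k_r=x_{\tau_r}$ and $\tau_{K+1}=M+1$. Let $\nu_{rp}$ count the occurrences of $k_r$ in the interval $[\tau_p,\tau_{p+1})$. We call $(\tau,\nu)$ the *type* of $x$. There are at most $(M+1)^{K^2+K}$ types.

**Lemma 1.** *There are a constant $c_1$ and a list $\mathcal R$ of at most $M^{c_1}$ weight vectors, none of which ever meets a tie, with the following properties.*

*(i) The average of $\phi_{\mathbf w}(x)$ over $\mathcal R$ equals $P(\theta)$, where $P$ is an equivariant polynomial map whose degree and coefficients are bounded independently of $M$.*

*(ii) Assign to every type integers $g_1,\dots,g_K$ with sum zero and $|g_r|\le G$. Then there are integers $c_{\mathbf w}$, $\mathbf w\in\mathcal R$, with $\sum c_{\mathbf w}=0$ and $\sum|c_{\mathbf w}|\le M^{c_1}G$, such that*

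$$\sum_{\mathbf w\in\mathcal R}c_{\mathbf w}\phi_{\mathbf w}(x)=\sum_r g_r\,e_{k_r}$$

*on every input containing all states, where $g$ is the vector assigned to the type of that input.*

*Proof.* Choose a prime $q$ between $(4M)^K$ and $2(4M)^K$, and put $L=qM$ and $\Omega=2^{K+3}L$. Consider the vectors

$$\mathbf w=\mathbf s+\sum_{r=1}^K\big(\Omega+a_r+2^{r-K-1}\big)\mathbf b_{j_r}.\tag{6}$$

The *pointers* $(j_1,\dots,j_K)$ range over $[M]^K$. The *offsets* $a_r$ range over the integers in $[-2^rL,2^rL)$. The vector $\mathbf s\in\{0,\dots,q-1\}^M$ ranges over the family

$$s_j=\big(s^\tau_j+f(j)\big)\bmod q,\qquad s^\tau_j=(4M)^{p-1}\ \text{ for }j\in[\tau_p,\tau_{p+1}).$$

Here $\tau$ is any sequence $1=\tau_1<\dots<\tau_K\le M$, and $f$ is any polynomial of degree at most $K$ over $\mathbb F_q$. For random $f$, any $K+1$ entries of $\mathbf s$ are independent and uniform; this is the standard construction of [9]. The list $\mathcal R$ has one entry for each choice of the parameters, so its length is polynomial in $M$.

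Put $C_k=\{r:x_{j_r}=k\}$, $S_k=h_k(\mathbf s,x)$ and

$$Y_k=S_k+\sum_{r\in C_k}a_r.$$

Because $\Omega$ is large, only states with maximal $|C_k|$ can win. Call them *contenders*. The contender with the largest integer $Y_k$ wins. If several share that value, the fractional parts in Eq. (6) give priority to the one whose set $C_k$ contains the largest index. Thus no ties occur.

*Proof of (i).* Fix the sets $C_k$, and let $p=\max_k|C_k|$. We first show that the number of offsets for which a given contender $k$ wins is a polynomial of degree at most $K+1$ in $S\in\{0,\dots,L-1\}^K$.

For a contender $l$, inclusion–exclusion gives the number of choices of $(a_r)_{r\in C_l}$ with $Y_l\le y$ as

$$\Psi_l(y)=\sum_{\lambda}\pm\binom{y-S_l-\lambda+p}{p}\,\mathbb 1[y\ge S_l+\lambda],$$

where $\lambda$ runs over the $2^p$ numbers $L\sum_{r\in C_l}\pm2^r$. Up to a constant factor, the required count is

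$$\sum_{y\le\Omega}\big(\Psi_k(y)-\Psi_k(y-1)\big)\prod_{l\ne k}\Psi_l(y-\iota_l).$$

The product is over the other contenders, with $\iota_l=1$ if $l$ has priority over $k$ and $\iota_l=0$ otherwise.

After expansion, each term is a polynomial of degree at most $K$ in $(y,S)$, summed over $y$ from $\max_l(S_l+\lambda_l+\iota_l)$ to $\Omega$. This maximum is over all contenders, with $\iota_k\in\{0,1\}$. The sets $C_l$ are disjoint and nonempty, so the numbers $\lambda_l$ differ from each other by at least $2L$. Since $0\le S_l+\iota_l\le L$, the index attaining the maximum does not depend on $S$. Each sum is therefore a polynomial in $S$ of degree at most $K+1$.

When we average this polynomial over $f$, the entries of $\mathbf s$ may be treated as fully independent. The $S_k$ are then independent, and the $d$th moment of $S_k$ is a polynomial of degree at most $d$ in $n_k$. Random pointers produce the sets $C_k$ with probability $\prod_k\theta_k^{|C_k|}$. Hence the average of $\phi_{\mathbf w}$ is a polynomial $P(\theta)$ of degree at most $2K+1$.

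Eliminate $\theta_K$ using $\sum_k\theta_k=1$. The components of $P$ lie in $[0,1]$ at all attainable $\theta$. These include a product grid with $2K+2$ points in each direction and spacing $\lfloor M/(K(2K+1))\rfloor/M$, which is bounded away from zero. Lagrange interpolation on this grid bounds the coefficients. Finally, averaging over relabelings of the states makes $P$ equivariant without changing its attainable values.

*Proof of (ii).* Take a vector (6) with all $|a_r|<2L$. Obtain $\mathbf w'\in\mathcal R$ by exchanging $(j_1,a_1)$ with $(j_2,a_2)$. This only exchanges the two lowest priorities.

If the states $l_r=x_{j_r}$ are not all distinct, every contender has at least two pointers. Priority between two contenders is then decided by an index larger than 2, so $\mathbf w$ and $\mathbf w'$ agree. If the $l_r$ are distinct, the exchange matters only when $l_1$ and $l_2$ alone share the largest $Y$. Thus

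$$\phi_{\mathbf w'}-\phi_{\mathbf w}=(e_{l_1}-e_{l_2})\,\mathbb 1[l_1,\dots,l_K\text{ distinct}]\;\mathbb 1[Y_{l_2}=Y_{l_1}]\prod_{r\ge3}\mathbb 1[Y_{l_r}<Y_{l_1}].$$

For each $r\ge3$, take the difference between the offsets $a_r-1$ and $a_r$. This turns each inequality into an equality. Therefore, when all $|a_r|\le L$, the function

$$(e_{l_1}-e_{l_2})\,\mathbb 1[l_1,\dots,l_K\text{ distinct}]\;\mathbb 1[Y_{l_1}=\dots=Y_{l_K}]\tag{7}$$

is a signed sum of $2^{K-1}$ functions $\phi_{\mathbf w}$, with signs adding to zero. By reordering the pairs $(j_r,a_r)$, any two pointers can play the roles of the first two.

Given a type $(\tau,\nu)$, choose $\mathbf s=\mathbf s^\tau$, $j_r=\tau_r$ and $a_r=-\sum_p\nu_{rp}(4M)^{p-1}$. Let $x$ be any input with distinct $l_r$, and let $\nu'_{rp}$ count the occurrences of $l_r$ in $[\tau_p,\tau_{p+1})$. Then

$$Y_{l_r}=\sum_p(\nu'_{rp}-\nu_{rp})(4M)^{p-1}.$$

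The digits are at most $M$ in absolute value, so these numbers are all equal exactly when $\nu'_{rp}-\nu_{rp}$ is independent of $r$ for every $p$. Both $\nu'_{rp}$ and $\nu_{rp}$ sum over $r$ to the length of the interval, so this means $\nu'=\nu$. As $\nu_{rp}=0$ for $p<r$, the site $\tau_r$ is then the first occurrence of $l_r$.

The indicators in Eq. (7) thus select precisely the inputs of type $(\tau,\nu)$. Writing $\sum_rg_re_{k_r}=\sum_{r\ge2}g_r(e_{k_r}-e_{k_1})$ and summing over the types proves (ii). ∎

### B. Teams with a linear response

Let $\beta=(\beta_1,\dots,\beta_K)$ be positive integers with sum $d$. Partition $[d]$ into blocks $B_r$ of size $\beta_r$, with $1\in B_1$. For $v\in\mathbb R^d$ write $v(C)=\sum_{p\in C}v_p$.

**Lemma 2.** *There is $v\in\mathbb R^d$ with the following property for all $z\in[K]^d$. If the level sets of $z$ are $B_1,\dots,B_K$, the largest field $h_k(v,z)$ is attained exactly at the two states occupying $B_1$ and $B_2$. Otherwise it is attained at a single state.*

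*Proof.* Start from a vector with block sums $1,1,\frac34,\dots,\frac34$. Add a large multiple of a generic vector with zero block sums, so that $|v(C)|>K$ whenever $C$ is not a union of blocks. Then make a small generic perturbation subject to $v(B_1)=v(B_2)=1$. This preserves these inequalities, as well as $\frac12<v(B_r)<1$ for $r\ge3$. It also ensures that disjoint nonempty sets have different sums, except for the pair $B_1,B_2$.

The total weight is positive, so a state absent from $z$ cannot win. A tie for the largest field thus requires that $B_1$ and $B_2$ be level sets and that all other level sets have sums below 1. Those other sums have a positive total, so each exceeds $-K$. Each of these level sets is therefore a union of blocks. A union of two or more blocks has sum above 1, so each is a single block. The converse is clear. ∎

Put $J=\lceil2M^{1-\gamma}\rceil$. For either sign, let $\mathcal L_\beta^\pm$ be the list of vectors

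$$\mathbf w=\Omega'\sum_{p=1}^dv_p\mathbf b_{j_p}+a\,\mathbf b_{j_1}\pm(1,\dots,1),$$

where $(j_1,\dots,j_d)\in[M]^d$ and $a\in\{-J+\frac12,\dots,J-\frac12\}$. The number $\Omega'$ is so large that the last two terms only break the tie of Lemma 2 for $z=(x_{j_1},\dots,x_{j_d})$.

Suppose that this tie occurs, with state $k$ on $B_1$ and state $l$ on $B_2$. The player chooses $k$ if $a\pm(n_k-n_l)>0$, and $l$ otherwise. Equality is impossible because $a$ is a half-integer. On a typical input, the fraction of values of $a$ leading to $k$ is exactly $\frac12\pm(n_k-n_l)/(2J)$.

For random $j_1,\dots,j_d$ the entries of $z$ are independent with law $\theta$. On typical inputs the average of $\phi_{\mathbf w}$ over $\mathcal L^\pm_\beta$ is therefore

$$A_\beta(\theta)\pm\frac M{2J}D_\beta(\theta).\tag{8}$$

Here $A_\beta$ is the mean decision of $v$ with ties split equally, which is an equivariant polynomial map independent of $M$. The second term is given by a sum over permutations $\pi$ of $[K]$:

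$$D_\beta(\theta)=\sum_{\pi}\Big(\prod_r\theta_{\pi(r)}^{\beta_r}\Big)\big(\theta_{\pi(1)}-\theta_{\pi(2)}\big)\big(e_{\pi(1)}-e_{\pi(2)}\big).$$

Let $\mathcal E$ be the space of equivariant polynomial maps whose components sum to zero, and put $\theta^*=(1/K,\dots,1/K)$.

**Lemma 3.** *For every integer $t\ge1$, the maps $D_\beta$ span $\mathcal E$ modulo maps that are $O(|\theta-\theta^*|^t)$.*

*Proof.* Let $F\in\mathcal E$. The difference $F_1-F_2$ vanishes when $\theta_1=\theta_2$, so it equals $(\theta_1-\theta_2)Q(\theta)$ for a polynomial $Q$. By equivariance,

$$\sum_\pi Q(\theta_{\pi(1)},\dots,\theta_{\pi(K)})\big(\theta_{\pi(1)}-\theta_{\pi(2)}\big)\big(e_{\pi(1)}-e_{\pi(2)}\big)=(K-2)!\sum_{k\ne l}(F_k-F_l)(e_k-e_l).$$

The right side is $2K(K-2)!\,F$. Multiplying by $\Pi=\prod_k(K\theta_k)$ and expanding $Q$ in monomials shows that $\Pi F$ lies in the span of the $D_\beta$.

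Now $[1-(1-\Pi)^t]F$ is $\Pi$ times an element of $\mathcal E$, so it also lies in this span. Since $\Pi(\theta^*)=1$, it differs from $F$ by $O(|\theta-\theta^*|^t)$. ∎

### C. The whole population

Fix an integer $t>2c_1/\gamma$. The quotient space in Lemma 3 is finite-dimensional, so we can choose a finite set $\mathcal B$, independent of $M$, such that the $D_\beta$ with $\beta\in\mathcal B$ form a basis of it.

Let $F\in\mathcal E$ be obtained from $P+\sum_{\beta\in\mathcal B}A_\beta$ by subtracting the mean of its components. Its degree and coefficients are bounded. Hence there are bounded numbers $\kappa_\beta$ such that

$$F+\sum_{\beta\in\mathcal B}\kappa_\beta D_\beta=O(|\theta-\theta^*|^t),\tag{9}$$

uniformly in $M$.

Give the list $\mathcal R$ mass 1, and give $\mathcal L_\beta^\pm$ mass $\frac12\pm\kappa_\beta J/M$. These masses are positive for large $M$, because $J/M\to0$. By Eq. (8), the two lists with index $\beta$ together contribute $A_\beta+\kappa_\beta D_\beta$. Spread each mass uniformly over its list and divide by the total mass $1+|\mathcal B|$. This gives a probability distribution $\mu$ on at most $M^{c_2}$ entries, for some constant $c_2$. By Eq. (9), on typical inputs

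$$\sum_{\mathbf w}\mu_{\mathbf w}\phi_{\mathbf w}(x)=\theta^*+O(M^{-\gamma t}).$$

Assign $\lfloor N\mu_{\mathbf w}\rfloor$ players to each entry. Give the remaining players, of whom there are at most $M^{c_2}$, the vector $\mathbf b_1$.

Entries of the same list have the same multiplicity. On typical inputs the occupancy vector is therefore an equivariant function of $\theta$ plus a fixed multiple of $e_{k_1}$. In particular, $N_{k_1},\dots,N_{k_K}$ depend only on the type. Whether an input is typical also depends only on its type.

Fix integers $m_r\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ with sum $N$. Put $g_r=m_r-N_{k_r}$ for typical types and $g_r=0$ for the others. Lemma 1(ii) provides integers $c_{\mathbf w}$ with sum zero and

$$|c_{\mathbf w}|=O\big(NM^{c_1-\gamma t}+M^{c_1+c_2}\big).\tag{10}$$

Each entry of $\mathcal R$ has at least $\lfloor NM^{-c_1}/(1+|\mathcal B|)\rfloor$ players. Since $\gamma t>2c_1$, this exceeds the bound (10) when $N\ge M^{2c_1+c_2+1}$ and $M$ is large.

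We may therefore change the multiplicity of each $\mathbf w\in\mathcal R$ by $c_{\mathbf w}$. The number of players is still $N$, and now $N_{k_r}=m_r$ on every typical input. This proves (c).

## VI. The unavoidable imbalance for four or more choices

Call an input *balanced* if all states occur in it equally often. Result (d) rests on a deterministic statement.

**Lemma 4.** *For $K\ge4$ there is an integer $A=A(K)$ with the following property. Let $m=8KAN$. Suppose that each of $N$ vectors in $\mathbb R^m$ has distinct entries and meets no tie on balanced inputs. Then $N_{\min}\le(1/K-\delta)N$ on some balanced input.*

To deduce (d), distribute the $M$ sites independently and uniformly among $m$ groups. For each player, define the weight of a group as the sum of the weights of its sites plus an independent noise, uniform on a very short interval. Color the groups by a uniformly random balanced $z\in[K]^m$.

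The induced input on the $M$ sites is uniform. The noise can be taken so small that it only breaks ties, and because $z$ is balanced it breaks them uniformly and independently. This procedure therefore reproduces the game. Given the groups and the noise, Lemma 4 applies almost surely, and the input that it provides has probability at least $K^{-m}$. This gives Eq. (3) with $C=8KA\ln K$.

The order of the exponent is optimal. For $\mathbf w_i=\mathbf b_i$ the players are independent, and the probability in Eq. (3) is at most $Ke^{-2\delta^2N}$.

The proof of Lemma 4 uses the following case of the Kolmogorov–Rogozin inequality [10]. Let $\zeta_j\in\{0,1\}$ be independent with mean $\ell\le1/2$. There is an absolute constant $C_0$ such that, for all real $v_j$ and all $\lambda>0$,

$$\Pr\Big[\Big|\sum_j\zeta_jv_j\Big|\le4\lambda\Big]\le C_0\lambda\Big(\ell\sum_j\min(v_j^2,\lambda^2)\Big)^{-1/2}.\tag{11}$$

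*Proof of Lemma 4.* Put $r=K+3$ and $\omega=1/(8K)$, so that $\omega m=AN$. We use large integers $R$, $D$ and $A\ge D$, chosen in this order and depending only on $K$. Put $\rho=2/\sqrt D$.

*Step 1: a small set of sites that influences most players.* Let $I_i$ be the interval between the $D$th smallest and the $D$th largest weight of player $i$. Let $y_{ij}$ be the point of $I_i$ nearest to $w_{ij}$. On balanced inputs a player is unaffected by a common shift or a positive rescaling of its weights. We may therefore assume that $\sum_jy_{ij}=0$ and $\sum_jy_{ij}^2=1$. Each endpoint of $I_i$ occurs $D$ times among the $y_{ij}$, so $|y_{ij}|\le D^{-1/2}$ and $I_i$ has length at most $\rho$.

Include each site in a set $H_0$ independently with probability $\omega$. Then $AN/2\le|H_0|\le2AN$ with probability at least $1/2$. The sum $\sum_{H_0}y_{ij}^2$ has mean $\omega$ and variance at most $\omega/D$, while $(\sum_{H_0}y_{ij})^2$ has mean at most $\omega$. Except with probability $16/(\omega D)+8/A$, the first quantity is at least $3\omega/4$ and the second is at most $\omega AN/8$. We can thus fix $H_0$, with size in the stated range, such that

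$$\min_{c}\sum_{j\in H_0}(y_{ij}-c)^2\ge\omega/2$$

for all but a fraction $32/(\omega D)+16/A$ of the players.

Enlarge $H_0$ to a set $H$ by adding all sites where $w_{ij}\notin I_i$ for some $i$, and all sites where $\sum_iy_{ij}^2>1/A$. Then $|H|\le2AN+2DN+AN\le m/K$.

Let $c_i\in I_i$ be the mean of $w_{ij}$ over $j\notin H$. From now on use the shifted weights $v_{ij}=w_{ij}-c_i$. The columns $v_j=(v_{ij})_{i\le N}$ with $j\notin H$ sum to zero and have Euclidean norm at most $b=2/\sqrt A$. Also $|y_{ij}-c_i|\le\min(|v_{ij}|,\rho)$, so every player outside the exceptional fraction satisfies

$$\sum_{j\in H}\min(v_{ij}^2,\rho^2)\ge\omega/2.\tag{12}$$

*Step 2: the other sites can be neutralized.* We claim that every coloring of $H$ extends to a balanced input in which the sites outside $H$ contribute to the fields of state $k$ a vector $\xi_k\in\mathbb R^N$ with

$$\|\xi_k\|\le2Kb\sqrt N.\tag{13}$$

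We use the vertex argument of discrepancy theory [11]. Let $m_k\ge0$ be the number of sites that state $k$ still needs, and put $\hat v_j=(v_j,b)\in\mathbb R^{N+1}$. Consider numbers $p_{jk}\ge0$, for $j\notin H$, satisfying

$$\sum_kp_{jk}=1,\qquad\sum_jp_{jk}\hat v_j=(0,bm_k).$$

This polytope contains the point $p_{jk}=m_k/(m-|H|)$. A vertex has at most $m-|H|+K(N+1)$ nonzero coordinates, so at most $K(N+1)$ sites are fractional there.

Color the sites independently with the probabilities given by a vertex, and let $m'_k$ be the resulting numbers of sites. The expectation of $\sum_k[\|\xi_k\|^2+b^2(m'_k-m_k)^2]$ is at most $2b^2K(N+1)\le4b^2KN$. Fix an outcome within this bound. Then $\|\xi_k\|\le Kb\sqrt N$, and recoloring $\frac12\sum_k|m'_k-m_k|\le K\sqrt N$ sites restores the counts. This proves Eq. (13).

*Step 3: separated scales.* We seek disjoint sets $T_1,\dots,T_r\subset H$ whose sums $u_{is}=\sum_{j\in T_s}v_{ij}$ satisfy, for most players,

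$$|u_{is}|>4|u_{i,s+1}|\quad(1\le s<r),\qquad|u_{ir}|>4\rho.\tag{14}$$

Put $\ell_r=R^{-r}$ and $\ell_s=Z_s\ell_{s+1}$, where the $Z_s$ are independent binomial variables with parameters $R$ and $1/2$. Note that $\ell_s\le R^{-s}$. Given these numbers, assign the sites of $H$ independently, placing each in $T_s$ with probability $\ell_s$ and in none of the sets with the remaining probability.

For a player satisfying Eq. (12), inequality (11) bounds the probability of $|u_{ir}|\le4\rho$ by $C_0\rho(2R^r/\omega)^{1/2}$.

Next fix $s<r$ and condition on $\ell_{s+1}$. Let $X_0,\dots,X_R$ be the sums of $v_{ij}$ over $R+1$ disjoint random subsets of $H$, each receiving a site with probability $\ell_{s+1}$. The pair $(u_{is},u_{i,s+1})$ has the law of $(\sum_{a=1}^R\zeta_aX_a,\,X_0)$, where the $\zeta_a$ are independent fair bits.

Let $W$ count the indices $a\ge1$ with $|X_a|\ge|X_0|$. By exchangeability, $W$ is stochastically at least uniform on $\{0,\dots,R\}$. Applying Eq. (11) conditionally on the $X_a$, with $\lambda=|X_0|$, gives

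$$\Pr\big[u_{i,s+1}\ne0,\ |u_{is}|\le4|u_{i,s+1}|\big]\le\big\langle\min(1,C_0\sqrt{2/W})\big\rangle=O(R^{-1/2}).$$

If none of these $r$ events occurs, Eq. (14) follows by downward induction on $s$. Fix sets $T_s$ for which the number of players violating Eq. (14) is at most its expectation.

*Step 4: the test inputs.* For $s<t$, give $T_s$ state 1, give $T_t$ state 2, and give the rest of $H$ state 4. Extend this coloring by Step 2 to a balanced input $z^{st}$. With $u_{i0}=\sum_{j\in H}v_{ij}$, the fields of player $i$ are

$$(u_{is},\;u_{it},\;0,\;u_{i0}-u_{is}-u_{it},\;0,\dots,0)+(\xi_{1,i},\dots,\xi_{K,i}).$$

Call a player *good* if it satisfies Eq. (14) and has $|\xi_{k,i}|\le\rho$ for all $k$ on all the inputs $z^{st}$. By the previous steps, the fraction of players that are not good is at most

$$O(rR^{-1/2})+\Big[\frac{32}{\omega D}+C_0\rho\Big(\frac{2R^r}{\omega}\Big)^{1/2}\Big]+\Big[\frac{16}A+\frac{16K^3r^2}{A\rho^2}\Big].$$

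Choose $R$, then $D$, then $A$, so that each of these three terms is at most $\delta/3$.

Let $G_s$ be the set of good players with $u_{i0}<0<u_{is}$. Two facts hold on the input $z^{st}$.

- Every player in $G_s$ chooses state 1. Its field there is at least $u_{is}-\rho$, while all its other fields are at most $|u_{it}|+\rho$.
- A good player who chooses state 2 belongs to $G_t\setminus G_s$. Comparison with state 3 gives $u_{it}\ge-2\rho$, hence $u_{it}>0$. Comparison with state 1 gives $u_{is}\le u_{it}+2\rho$, hence $u_{is}<0$. Comparison with state 4 gives $u_{i0}\le u_{is}+2u_{it}+2\rho<0$.

The second fact is the place where four states are needed.

Suppose that $N_{\min}>(1/K-\delta)N$ on every $z^{st}$. Then every occupancy is also below $(1/K+K\delta)N$. For all $s<t$ it follows that

$$|G_s|\le(1/K+K\delta)N,\qquad|G_t\setminus G_s|\ge(1/K-2\delta)N.$$

The $K+1$ sets $G_2,\dots,G_{K+2}$ thus have at least $(1/K-2\delta)N$ elements each, and any two share at most $(K+2)\delta N$ elements. The size of their union, divided by $N$, is at least

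$$(K+1)\Big(\frac1K-2\delta\Big)-\binom{K+1}2(K+2)\delta>1+\frac1K-2K^3\delta=1.$$

This is impossible, and the lemma follows. ∎

## VII. Summary and outlook

The $\sqrt N$ deficit of the simplex solution is not a limitation of Potts perceptrons themselves. With fixed weights and a nearly logarithmic memory, a large population splits evenly among any fixed number of states on all but a vanishing fraction of the inputs. Three players can share three states with arbitrary reliability. With four or more states, the reliability is limited by the number of players.

Since the whole occupancy vector is even, the same weights serve for every score that is maximized by an even split, not only for the Boolean score of [2]. They also work with the true history. Let $K$ divide $N$, start from a uniformly random history, and draw the minority uniformly among the tied states. As long as the input is typical, each new minority state is uniform and independent of the past. By a union bound, the split stays even for $T$ rounds except with probability at most $T$ times the bound (4).

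Two questions remain open. First, for $K\ge4$ we know only that $-\ln p_K(N)$ lies between $N^\alpha$ and $CN$. The exponent $c$ in the construction is large, and much smaller populations may suffice. Second, the weights were designed rather than learned. The Hebbian rule of [2] adds the same vector to all players, so it cannot create the differences between them that are used here. It would be interesting to find a local rule under which such teams form by themselves.

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] L. Ein-Dor, R. Metzler, I. Kanter and W. Kinzel, *Multi-choice minority game*, Phys. Rev. E **63**, 066103 (2001); arXiv:cond-mat/0005216.

[3] R. Metzler, *Neural networks, game theory and time series generation*, arXiv:cond-mat/0212486.

[4] W. Kinzel, R. Metzler and I. Kanter, *Interacting neural networks*, arXiv:cond-mat/0003051.

[5] F. K. Chow and H. F. Chau, *Multiple choice minority game*, arXiv:cond-mat/0109166.

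[6] H. Rajpal and D. Dhar, *Achieving perfect coordination amongst agents in the co-action minority game*, arXiv:1802.06770.

[7] A. Z. Broder, M. Charikar, A. M. Frieze and M. Mitzenmacher, *Min-wise independent permutations*, J. Comput. Syst. Sci. **60**, 630 (2000).

[8] A. Frieze and M. Jerrum, *Improved approximation algorithms for MAX k-CUT and MAX BISECTION*, Algorithmica **18**, 67 (1997).

[9] A. Joffe, *On a set of almost deterministic k-independent random variables*, Ann. Probab. **2**, 161 (1974).

[10] C. G. Esseen, *On the Kolmogorov–Rogozin inequality for the concentration function*, Z. Wahrscheinlichkeitstheorie verw. Geb. **5**, 210 (1966).

[11] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3**, 1 (1981); I. Bárány and V. S. Grinberg, Linear Algebra Appl. **41**, 1 (1981).
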